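\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bw}{\bm w}
\newcommand{\bmu}{\bm\mu}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REFone}{\mathrm{REF}_1}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title{A Slicing Proof of the Threshold-Referral Guarantees\\ for Complementary Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a person needs several resources at once, and a different agency manages each, no agency can tell from its own records whether its help will be of use. \citet{essaidi} showed that short messages repair much of the resulting loss. With capped Leontief utilities, a known population distribution, and supplies that bind in expectation, one threshold bit per agency secures welfare at least
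\[
\frac{\OPT}{4(1+\ln(2/\OPT))},
\]
where $\OPT\in(0,1]$ is the full-information optimum. A ladder of thresholds, reported in $O(\log\log(1/\OPT))$ bits per agency, secures $\OPT/8$.

We give a simpler proof of both guarantees from one construction. Cut each individual's utility at doubling heights. A slice, divided by the height at which it starts, is the probability of offering service at that height. These offers are jointly affordable, because the slices charged to an agency are disjoint pieces of its top-up. Then:
\begin{center}\itshape
the best single level gives the one-bit theorem;\\
the highest offer gives the ladder theorem.
\end{center}
The proof uses a telescoping sum, the pigeonhole principle, and a geometric series. It needs neither an optimal allocation nor an integral of a survival curve. It also improves the first guarantee by a factor of at least $3/2$, and the second to $\OPT/4$.
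\end{abstract}

\section{Introduction}\label{sec:intro}

A job placement is worth little to a parent who has no child care and no way to travel. If three offices provide these three things, each can see one shortfall, and none can see whether removing it would help. The difficulty remains even when the offices cooperate fully and know the statistics of the population they serve.

\citet{essaidi} models this as follows. An individual starts with an amount $w_j\in[0,1]$ of each of $m$ resources. Agency $j$ sees $w_j$ alone and adds a top-up $x_j$ from a limited supply. The individual's utility is
\[
\min\{1,w_1+x_1,\ldots,w_m+x_m\}.
\]
To coordinate, the agencies compare their coordinates with public thresholds and report the outcomes to a clearing rule. The rule then declines service or names one threshold as the level to which the individual is raised.

The main theorem of that paper, Theorem~4.2, says that one threshold recovers the full-information welfare $\OPT$ up to a logarithmic factor. Its companion, Theorem~5.2, says that a geometric ladder recovers a constant fraction. We ask: \textbf{\emph{can both be read off from one decomposition of a full-information allocation?}} They can. The one-bit theorem, for example, follows by pigeonhole from
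\begin{equation}\label{eq:sum}
\OPT\le\mu_1+R(\mu_1)+\cdots+R(\mu_r).
\end{equation}
Here $R(\mu)$ is the welfare certified by the single threshold $\mu$, and $\mu_1<\cdots<\mu_r$ are any positive levels that at most double at each step and end in $[1/2,1]$.

\paragraph{Note on accounting.}
We keep the conservative convention of \citet{essaidi}: service at level $\mu$ costs agency $j$ the whole amount $\mu$ whenever $w_j<\mu$. The true top-up is no larger, so the guarantees also hold under true costs.

\subsection{Results}

The table gives upper bounds on the ratio of $\OPT$ to certified welfare. In it, $r=1+\lceil\log_2(2/\OPT)\rceil$.
\begin{center}\small
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Protocol}&\textbf{Bits per agency}&\textbf{Earlier ratio}&\textbf{Ratio here}&\textbf{Step after slicing}\\
\midrule
One threshold&$1$&$4(1+\ln(2/\OPT))$&$4r/3$&pigeonhole\\
Geometric ladder&$\lceil\log_2(r+1)\rceil$&$8$&$4$&geometric series\\
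\bottomrule
\end{tabular}
\end{center}

\paragraph{Each slice of utility is a threshold rule.}
Take any feasible allocation, and let $y$ be the part of an individual's utility lying between heights $\mu$ and $2\mu$. Offer level $\mu$ with probability $y/\mu$. In expectation the offer is worth $y$, and it costs $y$ to each agency with $w_j<\mu$. Such an agency has already paid for that slice in the given allocation. Adding up the slices gives \eqref{eq:sum}, and hence the one-bit theorem, with the threshold in the original range $[\OPT/4,1/2]$ (Theorem~\ref{thm:one}).

\paragraph{The highest offer gives constant recovery.}
Slices do not overlap, so the supplies cover all the offers together. An individual's highest offer is at least a third of the sum of that individual's offers. This gives $\OPT/4$ on the same ladder for which $\OPT/8$ was known (Theorem~\ref{thm:ladder}).

\paragraph{Slicing loses little.}
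For completeness we prove the matching lower bounds of \citet{essaidi} (Theorem~\ref{thm:lower}). We also show that \eqref{eq:sum} gives a one-threshold ratio that is tight up to an additive constant, under conservative accounting and with no limit on the number of agencies (Proposition~\ref{prop:sharp}). The two guarantees do not depend on these results.

\subsection{Positioning and scope}

The only earlier proof we know is that of \citet{essaidi}. It obtains an optimal allocation by weak compactness, and admits at level $\mu$ the types whose half-utility is at least $\mu$. It then truncates the half-utility, compares a tail integral with the largest rectangle under the survival curve, and uses semicontinuity to obtain a largest rectangle. The ladder theorem takes a second charging lemma and a rounding estimate.

The compactness step could be avoided by routine approximation. Our substantive change is \emph{fractional admission}. The half-utility rule admits a type only when its slice between $\mu$ and $2\mu$ is full. Once partial slices count in proportion, the values of the levels telescope. The rectangle estimate is then unnecessary, the threshold comes from a finite list, and one charging argument serves both theorems. We keep two ideas from the earlier proof: billing conservative charges to a full-information allocation, and averaging over the types that send the same message (Lemma~\ref{lem:avg}). The model, the ladder, and the instance in Theorem~\ref{thm:lower} also come from that paper.

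The other ingredients are standard. Slicing is a discrete form of the layer-cake representation \citep{liebloss}. Keeping one of logarithmically many scales is the classify-and-select method \citep{awerbuch}, and similar arguments underlie logarithmic guarantees for a single price \citep{guruswami,balcan}. The equal-revenue distribution is a familiar extremal example in pricing; see \citet{tamuz}. No result from any of these sources is assumed below.

\paragraph{What is covered.}
We prove Theorems~4.2, 4.4, 5.2 and 5.3 of \citet{essaidi} in full. That paper also computes the loss without communication on two examples, and the exact value of the best ladder on a third. Those calculations play no part in the guarantees, and we do not revisit them.

\subsection{Organization}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:one} introduces slicing and the one-bit theorem, and Section~\ref{sec:ladders} treats ladders. Section~\ref{sec:scope} discusses sharpness. The proofs are in Appendix~\ref{app:proofs}, whose first subsection contains the whole argument for both guarantees.

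\section{Model and protocol semantics}\label{sec:model}

There are $m\ge2$ agencies, with per-capita supplies $q_1,\ldots,q_m\ge0$. An individual's type $\bw=(w_1,\ldots,w_m)$ has a known Borel distribution $F$ on $[0,1]^m$.

\subsection{Full-information benchmark}

A measurable map $X:[0,1]^m\to\mathbb R^m$ is a \emph{feasible allocation} if $0\le X_j(\bw)\le1-w_j$ and $\E X_j\le q_j$ for every $j$. We write
\[
u^X(\bw)=\min\Bigl\{1,\min_j\bigl(w_j+X_j(\bw)\bigr)\Bigr\},\qquad
\SW(X)=\E u^X,\qquad
\OPT=\sup_{X\text{ feasible}}\SW(X).
\]
Thus $\OPT\le1$. We assume throughout that $\OPT>0$.

\subsection{One-round threshold protocols}

A \emph{ladder} $\bmu$ is a list of levels $0<\mu_1<\cdots<\mu_r\le1$. Agency $j$ reports the number $a_j\in\{0,\ldots,r\}$ of levels that are at most $w_j$, using a fixed-length message of $\lceil\log_2(r+1)\rceil$ bits. So $a_j<\ell$ exactly when $w_j<\mu_\ell$.

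From the profile $a(\bw)=(a_1,\ldots,a_m)$ and its own coins, the clearing rule chooses a level $\Lambda\in\{0,\mu_1,\ldots,\mu_r\}$. Agency $j$ then supplies $(\Lambda-w_j)_+$, so the individual has utility at least $\Lambda$. \emph{Actual accounting} requires $\E(\Lambda-w_j)_+\le q_j$. \emph{Conservative accounting} makes the stronger demand $C_j(\Lambda)\le q_j$, where
\[
C_j(\Lambda)=\E\bigl[\Lambda\,\ind\{w_j<\Lambda\}\bigr].
\]

Let $p_a$ be the probability of profile $a$. The certified welfare of the ladder is the value of the linear program
\begin{equation}\label{eq:lp}
R(\bmu)=\max_{z\ge0}\Bigl\{\sum_{a,\ell}\mu_\ell z_{a\ell}\ :\
\sum_\ell z_{a\ell}\le p_a\ \ \forall a,\quad
\sum_{a,\ell:\,a_j<\ell}\mu_\ell z_{a\ell}\le q_j\ \ \forall j\Bigr\}.
\end{equation}
Given an optimal $z$, the rule that chooses $\mu_\ell$ with probability $z_{a\ell}/p_a$ on profile $a$ is conservatively feasible and has welfare at least $R(\bmu)$. The case $r=1$ is the one-bit protocol. We write $R(\mu)$ for its value and put $\REFone=\sup_{0<\mu\le1}R(\mu)$.

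In bounding $R$ from below, we may let the level depend on the whole type.

\begin{lemma}[Profile averaging]\label{lem:avg}
Let $\Lambda\in\{0,\mu_1,\ldots,\mu_r\}$ be a random variable with any joint distribution with $\bw$. If $C_j(\Lambda)\le q_j$ for every $j$, then $R(\bmu)\ge\E\Lambda$.
\end{lemma}

\section{One-threshold referrals}\label{sec:one}

Put $\mu_{r+1}=1$, and call a ladder \emph{dense} if $\mu_{\ell+1}\le2\mu_\ell$ for $\ell=1,\ldots,r$. The main example is the \emph{geometric ladder}
\begin{equation}\label{eq:ladder}
r=1+\lceil\log_2(2/\OPT)\rceil,\qquad
\mu_\ell=\min\{2^{\ell-1}\,\OPT/4,\ 1/2\}\quad(\ell=1,\ldots,r).
\end{equation}
Here $r$ is the first index at which $2^{\ell-1}\OPT/4$ reaches $1/2$. The levels therefore increase strictly from $\OPT/4$ to $1/2$. Every step doubles, except that the last may be shorter, so this ladder is dense.

\begin{lemma}[Slicing]\label{lem:slice}
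For every dense ladder and every feasible allocation $X$, there are random offers $\Lambda_\ell\in\{0,\mu_\ell\}$, $\ell=1,\ldots,r$, jointly distributed with $\bw$, such that
\[
\sum_{\ell=1}^r\E\Lambda_\ell\ge\SW(X)-\mu_1
\qquad\text{and}\qquad
\sum_{\ell=1}^rC_j(\Lambda_\ell)\le q_j\quad\text{for every }j.
\]
\end{lemma}

The mean of offer $\ell$, given the type, is the length of the part of $[0,u^X)$ between $\mu_\ell$ and $\mu_{\ell+1}$. These parts cover all the utility above $\mu_1$. Those that start above $w_j$ lie inside the interval from $w_j$ to $w_j+X_j$.

In particular each offer is affordable alone, and we may keep the level of greatest value.

\begin{theorem}[One-bit guarantee]\label{thm:one}
Every dense ladder satisfies $\OPT\le\mu_1+\sum_{\ell=1}^rR(\mu_\ell)$. Consequently, on every instance with $0<\OPT\le1$, some level $\mu\in[\OPT/4,1/2]$ of the geometric ladder \eqref{eq:ladder} satisfies
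\[
\REFone\ \ge\ R(\mu)\ \ge\ \frac{3\,\OPT}{4r}\ \ge\ \frac32\cdot\frac{\OPT}{4\bigl(1+\ln(2/\OPT)\bigr)}.
\]
\end{theorem}

\section{Ordered threshold ladders}\label{sec:ladders}

With a ladder, different individuals can be served at different levels. We use the same offers and let each individual keep the highest.

\begin{theorem}[Ladder guarantee]\label{thm:ladder}
On every instance with $0<\OPT\le1$, the geometric ladder \eqref{eq:ladder} satisfies
\[
R(\bmu)\ge\frac{\OPT}{4}.
\]
Each agency sends $\lceil\log_2(r+1)\rceil$ bits, which is $O(\log\log(1/\OPT))$ as $\OPT\downarrow0$.
\end{theorem}

One family shows that, for threshold protocols, neither the logarithm in Theorem~\ref{thm:one} nor this order of message length can be improved.

\begin{definition}[Equal-revenue family]\label{def:er}
For $\eps\in(0,1)$, let $s\in[\eps,1]$ satisfy $\Prob[s\ge t]=\min\{1,\eps/t\}$ for $0<t\le1$. Take $m=2$, $\bw=(s,0)$, $q_1=0$, and $q_2=\E s=\eps(1+\ln(1/\eps))$.
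\end{definition}

\begin{theorem}[Lower bounds; \citealp{essaidi}]\label{thm:lower}
On this family, $\OPT=\eps(1+\ln(1/\eps))$. Under either accounting, a feasible threshold protocol with $r$ levels has welfare at most $r\eps$, and one threshold attains $\eps$. Hence the best single threshold has ratio exactly $1+\ln(1/\eps)$. For fixed $c>0$, welfare $c\,\OPT$ requires $r\ge c\ln(1/\OPT)$ levels, and so $\Omega(\log\log(1/\OPT))$ bits per agency as $\eps\downarrow0$.
\end{theorem}

\section{Sharpness and scope}\label{sec:scope}

Cutting at doubling heights might seem to waste a constant factor. Under conservative accounting it does not: two is the correct base of the logarithm.

\begin{proposition}[Sharp one-threshold ratio]\label{prop:sharp}
Every instance with $\OPT>0$ satisfies
\[
\frac{\OPT}{\REFone}\le\log_2\frac1{\REFone}+2.
\]
For each integer $k\ge2$, there is an instance with $k(k+1)$ agencies and $\OPT=k/(2^k-1)$ on which
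\[
\frac{\OPT}{\REFone}>\log_2\frac1{\REFone}-1.
\]
\end{proposition}

The results have the following limits.
\begin{itemize}
\item \textbf{Model.} Supplies bind in expectation, $F$ is known when the protocol is designed, and agencies report truthfully.
\item \textbf{Protocol class.} The lower bounds concern one-round threshold protocols as defined in Section~\ref{sec:model}.
\item \textbf{Constants.} The example in Proposition~\ref{prop:sharp} uses conservative accounting and a growing number of agencies. We do not claim the same sharpness for fixed $m$ or for actual accounting, nor that the factor $4$ in Theorem~\ref{thm:ladder} is optimal.
\end{itemize}

\section{Conclusion}

Apart from its bottom layer, the welfare of any feasible allocation splits into logarithmically many threshold offers that fit the supplies together. Keeping the best level for the whole population costs a logarithmic factor. Keeping the best offer for each individual costs a constant factor.

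\paragraph{Generative AI use.}
An AI system produced the arguments and the text of this paper.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The two guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
In \eqref{eq:lp}, take $z_{a\ell}=\Prob[a(\bw)=a,\ \Lambda=\mu_\ell]$. Then $\sum_\ell z_{a\ell}\le p_a$, the left side of the $j$th supply constraint is $C_j(\Lambda)$, and the objective is $\E\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
Fix a type $\bw$ and write $u=u^X(\bw)$. The slice $[0,u)\cap[\mu_\ell,\mu_{\ell+1})$ has length
\[
y_\ell=\min\{u,\mu_{\ell+1}\}-\min\{u,\mu_\ell\},
\]
and $y_\ell\le\mu_\ell$ because the ladder is dense. Independently for each $\ell$, let $\Lambda_\ell=\mu_\ell$ with probability $y_\ell/\mu_\ell$, and $\Lambda_\ell=0$ otherwise. Then $\E\Lambda_\ell=\E y_\ell$ and $C_j(\Lambda_\ell)=\E[y_\ell\ind\{w_j<\mu_\ell\}]$. Moreover,
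\[
\sum_\ell y_\ell\ge u-\mu_1
\qquad\text{and}\qquad
\sum_{\ell:\,w_j<\mu_\ell}y_\ell\le X_j(\bw).
\]
Indeed, the first sum telescopes to $u-\min\{u,\mu_1\}$. The slices in the second sum are disjoint subsets of $[w_j,w_j+X_j(\bw)]$, since $u\le w_j+X_j(\bw)$. Now take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take any feasible $X$ and its offers. Each has $C_j(\Lambda_\ell)\le q_j$ for all $j$, so Lemma~\ref{lem:avg}, applied to the single level $\mu_\ell$, gives $R(\mu_\ell)\ge\E\Lambda_\ell$. Summing over $\ell$ and taking the supremum over $X$ gives $\sum_\ell R(\mu_\ell)\ge\OPT-\mu_1$.

On the geometric ladder the right side is $3\,\OPT/4$, so one of the $r$ terms is at least $3\,\OPT/(4r)$. Finally, $r\le2+\log_2(2/\OPT)\le2(1+\ln(2/\OPT))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Take any feasible $X$ and its offers, and put $\Lambda=\max_\ell\Lambda_\ell$. Since $\Lambda$ always equals one of the offers, $C_j(\Lambda)\le\sum_\ell C_j(\Lambda_\ell)\le q_j$. The levels strictly below $\Lambda$ form a geometric progression of ratio two, so their sum is at most $2\Lambda$. Hence $\sum_\ell\Lambda_\ell\le3\Lambda$, and Lemma~\ref{lem:avg} gives
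\[
R(\bmu)\ge\E\Lambda\ge\tfrac13\bigl(\SW(X)-\OPT/4\bigr).
\]
The supremum of the right side over $X$ is $\OPT/4$. The bit count follows from \eqref{eq:ladder}.
\end{proof}

\subsection{Lower bounds and sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Utility is at most $X_2$, so $\OPT\le q_2$, and $X=(0,s)$ attains this value.

Under a threshold protocol, utility equals the chosen level $\Lambda$, because $w_2=0$. Under either accounting, $q_1=0$ forces $\Lambda\le s$ almost surely. Welfare is therefore
\[
\sum_\ell\mu_\ell\Prob[\Lambda=\mu_\ell]\le\sum_\ell\mu_\ell\Prob[s\ge\mu_\ell]\le r\eps.
\]
Serving everyone at level $\eps$ costs $0$ in the first resource and $\eps\le q_2$ in the second, and gives welfare $\eps$. If $r\eps\ge c\,\OPT$, then $r\ge c(1+\ln(1/\eps))\ge c\ln(1/\OPT)$, since $\eps\le\OPT$. The bit bound follows because $r$ levels take $\lceil\log_2(r+1)\rceil$ bits.
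\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Upper bound.} Theorem~\ref{thm:one} gives $\REFone>0$, and clearly $\REFone\le1$. Let $n=1+\lfloor\log_2(1/\REFone)\rfloor$, so that $2^{-n}\le\REFone$. The ladder $2^{-n},2^{-n+1},\ldots,1/2$ is dense and has $n$ levels. The same theorem therefore gives $\OPT\le(n+1)\REFone$.

\emph{The instance.} Put $\gamma=1/(2^k-1)$. There are $k$ types $i=0,\ldots,k-1$, and type $i$ has mass $\gamma2^i$. The agencies are the pairs $(i,h)$ with $0\le i<k$ and $0\le h\le k$. Agency $(i,h)$ has supply $\gamma(1-h/k)$. Its coordinate is $2^{-i}h/k$ on type $i$, and $1$ on every other type.

Raising each type $i$ to utility $2^{-i}$ uses every supply exactly. No type can be raised further, since agency $(i,k)$ has no supply. Thus $\OPT=k\gamma$.

\emph{Every threshold has small value.} Fix $\mu\in(0,1]$ and a conservatively feasible rule with this threshold. Let $z_i$ be the admitted mass of type $i$, and let $d$ be the largest type index with $\mu\le2^{-d}$.
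\begin{itemize}
\item For $i>d$, serving type $i$ charges agency $(i,k)$, so $z_i=0$.
\item The types $i<d$ have total mass less than $\gamma2^d$.
\item Choose $h\in\{0,\ldots,k-1\}$ with $h/k<2^d\mu\le(h+1)/k$. Serving type $d$ charges agency $(d,h)$, so $\mu z_d\le\gamma(1-h/k)\le\gamma(1+1/k-2^d\mu)$.
\end{itemize}
Together these give $\mu\sum_iz_i\le\gamma(1+1/k)$. Hence $\OPT/\REFone\ge k^2/(k+1)>k-1$.

\emph{Comparison with the logarithm.} Serve everyone at level $2^{-k}$. Agency $(i,h)$ is charged only if $h/k<2^{i-k}\le1/2$. In that case its charge is $\gamma2^{i-k}\le\gamma/2$, which is within its supply. So $\REFone\ge2^{-k}$, and $k-1\ge\log_2(1/\REFone)-1$.
\end{proof}

\end{document}
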